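# A Tight Bicriteria Approximation for Clustering to Minimize the Sum of Diameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of dividing $n$ points of a metric space into $k$ clusters of minimum total diameter, when the algorithm may open additional clusters. Doddi, Marathe, Ravi, Taylor and Widmayer obtained a performance guarantee of $O(1+\ln(n/k))$ using $2k$ clusters. The best guarantee currently known with any constant multiple of $k$ clusters is $2+\epsilon$. For every fixed $\epsilon>0$, we give a randomized polynomial time algorithm that uses at most $2k$ clusters and has a performance guarantee of $3/2+\epsilon$. Given the factor-two hardness of vertex cover, we prove that neither constant can be lowered. A factor below $3/2$ is NP-hard to achieve even with $kn^{1-\eta}$ clusters, for any fixed $\eta>0$. A factor below $2$ is NP-hard to achieve with $\beta k$ clusters, for any fixed $\beta<2$.

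**CR Classification:** G.2.2

**Key words:** clustering, sum of diameters, bicriteria approximation, random partitions, vertex cover

## 1. Introduction

### 1.1 Motivation

The diameter of a cluster measures how dissimilar two of its members can be. If only the largest diameter is minimized, a natural group of objects may be broken up merely because it is wide. Minimizing the sum of the diameters is a standard way to limit this effect [7].

It is NP-hard to approximate this objective within a factor below 2 [7], and a factor of $2+\epsilon$ has recently been achieved [12]. The hardness proof, however, depends on a strict limit on the number of clusters. In many applications that number is only a target. This paper determines how much is gained by exceeding it by a constant factor.

### 1.2 Problem Formulation and Previous Work

We use the notation of [7]. The input is a set $V$ of $n$ points with symmetric, nonnegative, rational distances $\omega(u,v)$ that obey the triangle inequality, where $\omega(v,v)=0$. The **diameter** $\mathrm{DIA}(C)$ of a nonempty set $C$ is the largest distance within it. A **clustering** of a set is a partition of that set. For a family $\mathcal C$ of sets, let $\mathrm{cost}(\mathcal C)=\sum_{C\in\mathcal C}\mathrm{DIA}(C)$.

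**Metric Clustering to Minimize Sum of Diameters** ($\mathrm{CMSD}_\Delta$)

*Instance:* A triple $I=(V,\omega,k)$, where $k$ is a positive integer.

*Requirement:* Find a clustering of $V$ of minimum cost among those with at most $k$ clusters.

The minimum cost is denoted by $\mathrm{OPT}(I)$. An **$(\alpha,\beta)$-approximation algorithm** returns at most $\beta k$ clusters of total cost at most $\alpha\,\mathrm{OPT}(I)$.

The main theorem of Doddi et al. [7] gives a logarithmic $\alpha$ for every $\beta>e/(e-1)$. For $\beta=2$ it gives $\alpha=O(1)+10\ln(n/k)$. Charikar and Panigrahy [6] obtained the first constant $\alpha$, with $\beta=1$. The constant was reduced to $6.546$ by Friggstad and Jamshidian [9], to $6+\epsilon$ by Buchem et al. [5], and to $4+\epsilon$ by Eube and Röglin [8]. Grandoni, Gupta and Yadav [12] then gave a randomized polynomial time approximation scheme for the sum of *radii*; a deterministic scheme appears in [18]. This yields $\alpha=2+\epsilon$ for diameters. The passage from radii to diameters loses a factor of 2 however many clusters are allowed. We know of no earlier polynomial time algorithm for general metrics with constants $\alpha<2$ and $\beta$.

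### 1.3 Summary of Results

1. For every fixed $\epsilon>0$, we give a randomized polynomial time $(3/2+\epsilon,\,2)$-approximation algorithm for $\mathrm{CMSD}_\Delta$ (Theorem 3).

2. We show that $(\alpha,\beta)$-approximation is NP-hard when $\alpha<2$ and $\beta<2$ (Proposition 1).

3. We show that every factor $\alpha<3/2$ is NP-hard to achieve, even with $kn^{1-\eta}$ clusters for any fixed $\eta>0$ (Proposition 2).

The first result uses no complexity assumption. The other two use the factor-two hardness of vertex cover. That hardness follows from the Unique Games Conjecture [15] and is proved unconditionally in a recent preprint [17]. Together with [12], the results give the following picture.

| Clusters allowed | Best earlier guarantee | Approximation threshold |
|---|---|---|
| $\beta k$ with $1\le\beta<2$ | $2+\epsilon$ | $2$ |
| $\beta k$ with $\beta\ge2$ | $2+\epsilon$ | $3/2$ |

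### 1.4 Other Related Work

Behsaz and Salavatipour [4] solve $\mathrm{CMSD}_\Delta$ exactly for fixed $k$. We borrow their idea of separating two clusters by a pair of distant witness points. An approximation scheme with running time exponential in $k$ is given in [11].

Dynamic programming over recursive partitions was applied to the sum of radii by Gibson et al. [10] and by Banerjee et al. [2]. The work closest to ours is [12], where three of our devices also appear:

- widely spaced and randomly shifted scales;
- the enlargement of a cluster by a smaller scale;
- a packing linear program, used to certify that a cluster is expensive to cover.

The selection of disjoint tight balls for that linear program is due to Charikar and Panigrahy [6]. Our random partition is a form of ball carving [3], with repeated independent trials as in the rounding of Kleinberg and Tardos [16]. Bandyapadhyay and Varadarajan [1] bound the number of blocks meeting a set by a comparison of probabilities similar to the one in Lemma 3. Rounding a fractional vertex cover at $1/2$ is due to Hochbaum [13].

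The main new step is the way a cluster is recovered when only a superset of it is known. We average two methods, one that doubles the diameter of the cluster and one that doubles the expense of its smaller neighbors. To apply this at all scales, we prove a structure lemma that adds only a constant number of clusters. The recursive reduction in Section 4.2 shows that the resulting ratio is optimal.

### 1.5 Organization

Section 2 collects the tools. Section 3 describes and analyzes the algorithm. Section 4 proves the matching lower bounds, and Section 5 lists open questions.

## 2. Preliminaries

### 2.1 Notation and Simple Bounds

The distance between two sets is the least distance between their members. Let $N(A,r)=\{v\in V:\omega(v,A)\le r\}$ and $B(v,r)=N(\{v\},r)$. Then $\mathrm{DIA}(N(A,r))\le\mathrm{DIA}(A)+2r$. A cover of $V$ can be turned into a clustering by deleting repeated points and empty sets. This raises neither the cost nor the number of sets.

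Instances with $\mathrm{OPT}(I)=0$ are recognized and solved by grouping points at distance zero. In any other instance, the largest diameter $w$ in an optimal solution satisfies $w\le\mathrm{OPT}(I)\le nw$. This gives the following.

**OBSERVATION 1.** If $\mathrm{OPT}(I)>0$, then some number $U=2^jw$, where $w$ is a nonzero distance and $0\le j\le\lceil\log_2n\rceil$, satisfies $\mathrm{OPT}(I)\le U\le2\,\mathrm{OPT}(I)$. □

We also use the merging lemma of [7], which follows from the triangle inequality.

**LEMMA 1.** *If $A\cap A'\ne\emptyset$, then $\mathrm{DIA}(A\cup A')\le\mathrm{DIA}(A)+\mathrm{DIA}(A')$. Hence, if a family of sets has a connected intersection graph, the diameter of its union is at most the cost of the family.* □

### 2.2 A Stable Near-Optimal Clustering

We will compare the algorithm with a clustering that cannot be improved much by merging or splitting its small clusters. This clustering is used only in the analysis.

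**LEMMA 2.** *Let $0<\epsilon\le1/4$, $U\ge\mathrm{OPT}(I)>0$ and $\gamma=\epsilon U$, and let $g_0$ be a positive integer. There exist an integer $\Gamma\in[g_0,g_0+n]$ and a clustering $\mathcal X$ of $V$ with the following properties, where $\lambda=\epsilon\gamma/\Gamma$.*

*(a) $\mathrm{cost}(\mathcal X)\le\mathrm{OPT}(I)+5\gamma\le3U$ and $|\mathcal X|\le k+g_0-\Gamma/2$.*

*(b) If $\mathrm{DIA}(A)\le\gamma$, then*
$$\sum_{C\in\mathcal X,\ C\subseteq A}(\mathrm{DIA}(C)+\lambda)\le\mathrm{DIA}(A)+\lambda .$$

*(c) If $C\in\mathcal X$ has diameter at most $\gamma$ and $A_1,\dots,A_p$ cover $C$, then*
$$\sum_{i=1}^p(\mathrm{DIA}(A_i)+\lambda)\ge\frac{\epsilon^2}{4}(\mathrm{DIA}(C)+\lambda).$$

**PROOF.** Let $\mathcal O$ be an optimal clustering. A *coarsening* of $\mathcal O$ is a clustering whose members are unions of members of $\mathcal O$. Among the coarsenings of cost at most $\mathrm{OPT}(I)+2\gamma$, let $\mathcal Y$ have the fewest clusters. Put $g=|\mathcal O|-|\mathcal Y|$ and $\Gamma=g+g_0$.

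Let $\mathcal Y'$ consist of the clusters of $\mathcal Y$ of diameter at most $\gamma$. Let $V'$ be their union and $k'$ their number. Define
$$\Lambda=4U/\Gamma=4\lambda/\epsilon^2,\qquad \psi(j)=\max\{\lambda(j-k'),\ \Lambda(j-k')\}.$$
Every increment $\psi(j+1)-\psi(j)$ lies in $[\lambda,\Lambda]$. Among the clusterings of $V'$ into sets of diameter at most $\gamma$, choose $\mathcal X'$ to minimize $\mathrm{cost}(\mathcal X')+\psi(|\mathcal X'|)$. (If $V'$ is empty, so is $\mathcal X'$.) Let $\mathcal X=\mathcal X'\cup(\mathcal Y\setminus\mathcal Y')$.

For (b), suppose that $p\ge1$ clusters of $\mathcal X$ lie in $A$. All of them belong to $\mathcal X'$. Replacing them by their union is allowed and lowers $\psi$ by at least $\lambda(p-1)$. By minimality, their total diameter plus $\lambda(p-1)$ is at most $\mathrm{DIA}(A)$. This is (b).

For (c), replace $C$ by a partition of $C$ into at most $p$ sets, one inside each $A_i$. This raises $\psi$ by at most $\Lambda(p-1)$. By minimality, $\mathrm{DIA}(C)+\Lambda\le\sum_i(\mathrm{DIA}(A_i)+\Lambda)$, which implies (c).

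For (a), write $c=\mathrm{cost}(\mathcal X')$. Comparison with $\mathcal Y'$ gives
$$c+\psi(|\mathcal X'|)\le\mathrm{cost}(\mathcal Y')\le 3U/2.\tag{1}$$
Thus $|\mathcal X'|-k'\le 3U/(2\Lambda)\le\Gamma/2$. It follows that $|\mathcal X|\le k-g+\Gamma/2=k+g_0-\Gamma/2$.

To bound the cost, we first show that
$$k'-|\mathcal X'|\le g\,(c/\gamma+1).\tag{2}$$
The set $V'$ is the union of a subfamily $\mathcal O'$ of $\mathcal O$, and $|\mathcal O'|\ge k'$. For $\mathcal G\subseteq\mathcal X'$, form a graph on $\mathcal O'$ by joining two clusters whenever some member of $\mathcal G$ meets both. Let $\mathrm{rk}(\mathcal G)$ be the number of edges in a spanning forest of this graph. This function is subadditive under unions.

Merging the clusters in each component gives a coarsening with $|\mathcal O|-\mathrm{rk}(\mathcal G)$ clusters. By Lemma 1, its cost is at most $\mathrm{OPT}(I)+\mathrm{cost}(\mathcal G)$. So the choice of $\mathcal Y$ gives $\mathrm{rk}(\mathcal G)\le g$ whenever $\mathrm{cost}(\mathcal G)\le2\gamma$.

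Divide $\mathcal X'$ into groups, closing a group as soon as its cost reaches $\gamma$. There are at most $c/\gamma+1$ groups, each of cost at most $2\gamma$. Hence $\mathrm{rk}(\mathcal X')\le g(c/\gamma+1)$. On the other hand, $\mathcal X'$ covers $V'$, so its graph has at most $|\mathcal X'|$ components. Hence $\mathrm{rk}(\mathcal X')\ge k'-|\mathcal X'|$, which proves (2).

Since $\lambda g\le\epsilon\gamma$, inequalities (1) and (2) yield
$$c\le\mathrm{cost}(\mathcal Y')+\lambda(k'-|\mathcal X'|)\le\mathrm{cost}(\mathcal Y')+\epsilon c+\epsilon\gamma .$$
This gives $c\le25U/12$, and therefore $\epsilon c+\epsilon\gamma\le3\gamma$. We conclude that $\mathrm{cost}(\mathcal X)\le\mathrm{cost}(\mathcal Y)+3\gamma\le\mathrm{OPT}(I)+5\gamma$. □

### 2.3 A Random Partition

For weights $\mu$ on $V$, write $\mu(A)=\sum_{v\in A}\mu(v)$.

> **CARVE**$(\delta,\lambda)$
>
> *Input:* Positive numbers $\delta$ and $\lambda$.
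>
> *Output:* A partition of $V$ into blocks of diameter at most $2\delta$.
>
> 1. Call a ball $B(v,r)$ *short* if $r\le\delta/8$ and $r=\omega(v,u)$ for some $u\in V$, possibly $u=v$.
> 2. Start with $\mu=0$. For each point in turn, raise its weight as far as possible subject to $\mu(B(v,r))\le r+\lambda$ for all short balls.
> 3. Until every point is assigned, perform independent rounds as follows.
>    - (a) Choose a point $y$ with probability $\mu(y)/\mu(V)$.
>    - (b) Independently choose $R\in[0,\delta]$ with $\Pr[R\ge r]=(1-r/\delta)^2$ for $0\le r\le\delta$.
>    - (c) Make the unassigned points of $B(y,R)$, if there are any, a new block.

A short ball is *tight* if its constraint holds with equality. After Step 2, every point lies in a tight ball. Thus $\mu(B(v,\delta/4))\ge\lambda$ for every $v$. The constraints of radius zero give $\mu(V)\le n\lambda$. Each round therefore covers a given point with probability at least $9/(16n)$, and the expected number of rounds is $O(n\log n)$. Only the set $B(y,R)$ has to be sampled, and its distribution is given by rational probabilities.

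**LEMMA 3.** *Let $A$ be a nonempty set with $h=\mathrm{DIA}(A)/\delta\le1/4$. The expected number of blocks meeting $A$ is at most*
$$\left(1+2h\sqrt{\frac{\mu(N(A,\delta))}{\mu(N(A,\delta/4))}}\right)^2 .$$

**PROOF.** Imagine that the rounds continue forever. Let $p_1$ be the probability that the ball of a round meets $A$, and $p_2$ the probability that it contains $A$. A block meeting $A$ is created only in a round whose ball meets $A$. No such block is created after the first round whose ball contains $A$. So the expected number of these blocks is at most $p_1/p_2$.

Define
$$\phi(y)=\max\Big\{0,\ 1-\max_{v\in A}\omega(y,v)/\delta\Big\},\qquad Z=\sum_y\mu(y)\phi(y)^2 .$$
Then $p_2\,\mu(V)=Z$. Since $1-\omega(y,A)/\delta\le\phi(y)+h$, Minkowski's inequality gives
$$p_1\,\mu(V)\le\sum_{y\in N(A,\delta)}\mu(y)(\phi(y)+h)^2\le\Big(\sqrt Z+h\sqrt{\mu(N(A,\delta))}\Big)^2 .$$
Finally, $\phi\ge1/2$ on $N(A,\delta/4)$, so $Z\ge\mu(N(A,\delta/4))/4>0$. Dividing by $Z$ proves the lemma. □

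### 2.4 Two Known Results

**THEOREM 1** ([4]). $\mathrm{CMSD}_\Delta$ *can be solved exactly in time $n^{O(k^2)}$.* □

Let $\tau(H)$ be the size of a smallest vertex cover of a graph $H$. For $\rho>1$, the problem $\text{GAP-VC}(\rho)$ takes a graph $H$ and a positive integer $t$. It asks us to distinguish $\tau(H)\le t$ from $\tau(H)>\rho t$. The next theorem is used only in Section 4.

**THEOREM 2.** $\text{GAP-VC}(\rho)$ *is NP-hard for every fixed $\rho<\sqrt2$* [14]. *It is NP-hard for every fixed $\rho<2$ under the Unique Games Conjecture* [15], *and without that assumption by* [17]. □

Specifically, [17] proves that for every integer $j\ge4$ it is NP-hard to distinguish $\tau(H)<(1/2+1/j)|H|$ from $\tau(H)>(1-1/j)|H|$. Here $|H|$ is the number of vertices.

## 3. Approximating $\mathrm{CMSD}_\Delta$

### 3.1 Algorithm Overview

Fix $\epsilon$ so that $1/\epsilon$ is an integer and is at least 50. We use the constants
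$$m=10^9/\epsilon^4,\qquad g_0=2^m,\qquad q=72\cdot2^m/\epsilon .$$

A **hierarchy** is a rooted tree of nonempty subsets of $V$, called **cells**. The root is $V$, the children of an internal cell partition that cell, and the leaves are singletons. A cell may have just one child.

**DEFINITION 1.** The only **regular clustering** of a leaf $S$ is $\{S\}$. A regular clustering of an internal cell $S$ consists of at most $q$ disjoint **top clusters**, each a union of children of $S$, together with a regular clustering of every remaining child.

The algorithm first builds a random hierarchy that is likely to admit a nearly optimal regular clustering.

> **BUILD**$(\gamma,\lambda)$
>
> 1. Choose $s$ uniformly from $\{0,\dots,m-1\}$. Put $\delta_0=0$ and $\delta_i=\lambda2^{s+(i-1)m}$ for $i\ge1$. Let $L$ be the largest index with $\delta_L\le\gamma/3$.
> 2. Independently for $i=1,\dots,L$, let $\mathcal P_i=\text{CARVE}(\delta_i,\lambda)$.
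> 3. Return the following hierarchy. Level $0$ consists of the singletons. For $1\le i\le L$, level $i$ is the common refinement of $\mathcal P_i,\dots,\mathcal P_L$. Level $L+1$ is the root.

We call $\delta_1,\dots,\delta_L$ the **scales**. A cell of level $i\le L$ has diameter at most $2\delta_i$. In every call we will have $\lambda\le\epsilon\gamma/2^m$, so $L\ge1$.

The hierarchy is then processed from the leaves upward. At each cell we guess the diameter $D$ of every top cluster and a few of its points. These determine an *envelope*, a set of children that contains the cluster and whose union has diameter at most $2D$. The children in the envelope that are not in the cluster must be clustered separately. They form a vertex cover of the pairs of children that are too far apart.

Suppose that clustering this vertex cover costs $c$. We may take the whole envelope as one cluster, at cost $2D$. We may instead round a fractional vertex cover, at total cost $D+2c$. The average is $3D/2+c$. Since the coefficient of $c$ is 1, the loss does not compound from one level to the next. The same averaging applies to the number of clusters.

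> **FILL**$(\mathcal T)$
>
> *Input:* A hierarchy $\mathcal T$.
>
> *Output:* For each cell $S$ and each $1\le j\le n$, a clustering $F(S,j)$ of $S$ with at most $j$ clusters.
>
> Initialize every $F(S,j)$ to $\{S\}$. Process the internal cells $S$ from the bottom up. For each one, try every *guess*, consisting of integers $0\le t\le q$ and $0\le b\le n$, distances $D_1,\dots,D_t$ (zero is allowed), and nonempty sets $W_1,\dots,W_t\subseteq S$ of at most $q$ points each.
>
> 1. For $a=1,\dots,t$, let the **envelope** $\mathcal E_a$ be the set of children $Y$ of $S$ with $\mathrm{DIA}(Y\cup W_a)\le D_a$. Discard the guess if two envelopes share a child.
> 2. Call a child **free** if it is in no envelope. Say that $Y,Y'\in\mathcal E_a$ **conflict** if $\mathrm{DIA}(Y\cup Y')>D_a$.
> 3. Introduce variables $z_{Y,j}\ge0$ for all children $Y$ and $1\le j\le n$, and write $x_Y=\sum_jz_{Y,j}$. Minimize $\sum_{Y,j}z_{Y,j}\,\mathrm{cost}(F(Y,j))$ subject to
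> $$x_Y=1\ \ (Y\text{ free}),\qquad x_Y+x_{Y'}\ge1\ \ (Y,Y'\text{ in conflict}),\qquad\sum_{Y,j}j\,z_{Y,j}\le b .$$
> Discard the guess if this linear program is infeasible.
> 4. Let $\mathcal J_1$ be the set of free children, and let $\mathcal J_2=\{Y:x_Y\ge1/2\}$. For $i\in\{1,2\}$, a **completion of type $i$** consists of one cluster $\bigcup(\mathcal E_a\setminus\mathcal J_i)$ for each $a$, omitted if empty, and one table entry $F(Y,j_Y)$ for each $Y\in\mathcal J_i$.
> 5. For each $j$, find a cheapest completion of either type with at most $j$ clusters, if one exists. Store it in $F(S,j)$ if it is cheaper than the current entry.

Every completion is a clustering of $S$. Step 5 is a multiple-choice knapsack problem with integer sizes at most $n$, so dynamic programming solves it in polynomial time. There are $n^{O(q^2)}$ guesses per cell. The cost of $F(S,j)$ is nonincreasing in $j$. For $j>n$ we put $F(S,j)=F(S,n)$.

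The next procedure combines the two stages. It may exceed $2k$ clusters by a constant.

> **CORE**$(V,k)$
>
> 1. If $V$ has a clustering of cost zero with at most $k$ clusters, return one. (This includes $V=\emptyset$.)
> 2. For each candidate $U$ in Observation 1 and each integer $\Gamma\in[g_0,g_0+n]$, put $\gamma=\epsilon U$ and $\lambda=\epsilon\gamma/\Gamma$. Run $\text{FILL}(\text{BUILD}(\gamma,\lambda))$ and record $F(V,2k+2g_0)$.
> 3. Return the cheapest recorded clustering.

The main procedure removes the excess.

> **APPROX**$(V,k)$
>
> 1. If $k\le4g_0/\epsilon$, return an optimal solution using Theorem 1.
> 2. Try every list of $2g_0$ balls $B(v,\omega(v,u))$ with $u,v\in V$. For each list, let $V^-$ be the set of points it leaves uncovered. Combine the balls with $\text{CORE}(V^-,k-2g_0)$ and delete repeated points.
> 3. Return the cheapest clustering found.

### 3.2 Correctness of the Algorithm

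We begin with BUILD. In Lemmas 4–7, let $U$ be as in Observation 1, and let $\gamma$, $\Gamma$, $\lambda$ and $\mathcal X$ be as in Lemma 2. Write $r_C=\mathrm{DIA}(C)$. Let $\mu_i$ be the weights used to construct $\mathcal P_i$.

The **level** $\ell(C)$ of a cluster $C\in\mathcal X$ is the largest $i\in\{1,\dots,L\}$ with $r_C>\delta_i/8$, or $0$ if there is no such $i$. The **enlargement** of $C$ is $C^+=N(C,3\delta_{\ell(C)})$. We have $\delta_{\ell(C)}\le8r_C$. For $\ell(C)<i\le L$ we also have $r_C\le\delta_i/8$ and $\delta_{\ell(C)}\le2^{-m}\delta_i$. Therefore
$$\mathrm{DIA}(C^+)\le49r_C,\qquad \mathrm{DIA}(C^+)\le\delta_i/4\quad(\ell(C)<i\le L).\tag{3}$$

Call $C$ **dominated** if some $C'\in\mathcal X$ has $\ell(C')>\ell(C)$ and $\omega(C,C')\le2\delta_{\ell(C')}$. Otherwise call $C$ a **survivor**. These notions depend on the shift $s$, but not on the random choices made in CARVE.

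**LEMMA 4.** *The enlargements of the survivors cover $V$.*

**PROOF.** Suppose that $C$ is dominated by a cluster $C'$ of level $j$. Every point of $C^+$ is within distance $3\delta_{\ell(C)}+r_C+2\delta_j\le3\delta_j$ of $C'$. So $C^+\subseteq(C')^+$. Levels increase along a chain of dominations, so every such chain ends at a survivor. □

We next bound the two weights that occur in Lemma 3.

**LEMMA 5.** *If $C$ is a survivor and $\ell(C)<i\le L$, then*
$$\mu_i(N(C^+,\delta_i))\le4\delta_i\qquad\text{and}\qquad\mu_i(N(C^+,\delta_i/4))\ge\epsilon^2(r_C+\lambda)/24 .$$

**PROOF.** Let $C'\in\mathcal X$ meet $N(C^+,\delta_i)$. Then $\omega(C,C')\le3\delta_{\ell(C)}+\delta_i\le2\delta_i$. Since $C$ is a survivor, $\ell(C')<i$, and so $r_{C'}\le\delta_i/8$. Thus $C'$ lies in a short ball of radius at most $r_{C'}$, which gives $\mu_i(C')\le r_{C'}+\lambda$.

All such clusters $C'$ lie in $N(C^+,9\delta_i/8)$. By (3), this set has diameter at most $5\delta_i/2\le\gamma$. Lemma 2(b) bounds their total weight by $5\delta_i/2+\lambda\le4\delta_i$. This proves the first inequality.

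For the second, consider the tight balls that meet $C$. They cover $C$ and lie in $N(C,\delta_i/4)$. Scan them in order of nonincreasing radius, keeping each ball that is disjoint from all those kept before it. Let $R_1,\dots,R_p$ be the radii of the kept balls. Tripling these radii gives a cover of $C$ by sets of diameters at most $6R_1,\dots,6R_p$. By Lemma 2(c), the total weight of the kept balls is
$$\sum_j(R_j+\lambda)\ge\frac16\sum_j(6R_j+\lambda)\ge\frac{\epsilon^2}{24}(r_C+\lambda).\qquad\Box$$

For a survivor $C$, let $\nu(C)$ be the number of cells of level $\ell(C)+1$ that meet $C^+$. For a dominated cluster, put $\nu(C)=1$. In both cases $\nu(C)\ge1$.

**LEMMA 6.** *For every $C\in\mathcal X$,*
$$\mathbb E[\delta_{\ell(C)}]\le\frac{16r_C}{m}\qquad\text{and}\qquad\mathbb E[\nu(C)-1]\le\frac{\epsilon^2}{60}\cdot\frac{r_C}{r_C+\lambda}.$$

**PROOF.** Write $r=r_C$, $\ell=\ell(C)$ and $\theta=r/(r+\lambda)$. For each integer $j\ge0$, the number $\lambda2^j$ is a scale with probability at most $1/m$. The value $\delta_\ell$ is zero or a scale below $8r$. Summing a geometric series gives the first bound.

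For the second bound, condition on $s$. If $C$ is dominated or $\ell=L$, then $\nu(C)=1$, and we put $\sigma=0$. Otherwise put $\sigma=\sqrt{(r+\lambda)/\delta_{\ell+1}}$. Since $\delta_{\ell+1}\ge\max\{8r,\lambda\}$, we have $\sigma\le\sqrt{9/8}$.

In the latter case, apply Lemma 3 to $C^+$, using (3) and Lemma 5. For $\ell<i\le L$, the expected number of blocks of $\mathcal P_i$ meeting $C^+$ is at most $(1+\xi_i)^2$, where
$$\xi_i=\frac{1000\,r}{\epsilon\sqrt{\delta_i(r+\lambda)}} .$$
Here we used $2\cdot49\sqrt{96}<1000$. Put
$$\xi=\xi_{\ell+1}=1000\,\theta\sigma/\epsilon\le1100/\epsilon,\qquad\zeta=\sum_{i=\ell+2}^L\xi_i .$$
Successive terms decrease by the factor $2^{-m/2}$, so $\zeta\le2^{1-m/2}\xi\le\min\{\xi,1/2\}$.

The number $\nu(C)$ is at most the product, over $\ell<i\le L$, of the numbers of blocks of $\mathcal P_i$ meeting $C^+$. Given $s$, these numbers are independent. Since $e^{2\zeta}\le1+4\zeta$, we obtain
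$$\begin{aligned}
\mathbb E[\nu(C)-1\mid s]&\le(1+\xi)^2(1+4\zeta)-1\\
&=(2\xi+\xi^2)(1+4\zeta)+4\zeta\\
&\le10\xi+3\xi^2\ \le\ 4\cdot10^6\,\theta\sigma/\epsilon^2 .
\end{aligned}$$

It remains to average over $s$. The possible nonzero values of $\sigma$ lie in a geometric sequence with ratio $2^{-1/2}$ and are at most $\sqrt{9/8}$. Each occurs with probability at most $1/m$. Hence
$$\mathbb E[\sigma]\le\frac{\sqrt{9/8}}{m(1-2^{-1/2})}\le\frac4m .$$
Therefore $\mathbb E[\nu(C)-1]\le1.6\cdot10^7\,\theta/(\epsilon^2m)\le\epsilon^2\theta/60$. □

**LEMMA 7.** *With probability at least $4/5$, the root of the hierarchy has a regular clustering with at most $k+g_0$ clusters and cost at most $\mathrm{OPT}(I)+6\gamma$.*

**PROOF.** For each survivor $C$ and each cell $S$ of level $\ell(C)+1$ meeting $C^+$, form a *piece attached to $S$*. The piece is the union of the children of $S$ that meet $C^+$. Its diameter is at most $r_C+10\delta_{\ell(C)}\le81r_C$. By Lemma 4, the pieces cover $V$.

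We first show that at most $q$ pieces are attached to any cell $S$. Suppose that $S$ has level $i$, where $1\le i\le L$. Its pieces come from distinct clusters of level $i-1$. By (3), these clusters lie in $N(S,\delta_i/4)$, which has diameter at most $5\delta_i/2\le\gamma$. Each of them satisfies $r_C+\lambda\ge\delta_i/2^{m+3}$. For $i=1$ this follows from $\lambda\ge\delta_1/2^m$, and for $i>1$ from $r_C>\delta_{i-1}/8$. By Lemma 2(b), the values $r_C+\lambda$ sum to at most $4\delta_i$. So there are at most $2^{m+5}\le q$ pieces.

The pieces attached to the root come from distinct clusters of level $L$. Each of these has diameter greater than $\delta_L/8>\gamma/(24\cdot2^m)$. Since $\mathrm{cost}(\mathcal X)\le3U$, there are at most $72\cdot2^m/\epsilon=q$ of them.

We now extract a regular clustering, starting at the root. At a cell $S$, assign each child that lies in a piece attached to $S$ to one such piece. The children assigned to a piece, if there are any, form a top cluster. Continue in every unassigned child. The pieces cover $V$, so this process never reaches a leaf. The resulting clusters are subsets of distinct pieces. It therefore suffices to bound the number and the cost of the pieces.

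There are at most $|\mathcal X|+A_1$ pieces, and they cost at most $\mathrm{cost}(\mathcal X)+A_2$, where
$$A_1=\sum_{C\in\mathcal X}(\nu(C)-1),\qquad A_2=\sum_{C\in\mathcal X}\big(10\delta_{\ell(C)}+81r_C(\nu(C)-1)\big).$$
Both quantities are nonnegative. Lemma 6 gives
$$\mathbb E[A_1]\le\frac{\epsilon^2}{60}\cdot\frac{3U}{\lambda}=\frac{\Gamma}{20},\qquad
\mathbb E[A_2]\le3U\Big(\frac{160}{m}+\frac{81\epsilon^2}{60}\Big)\le5\epsilon^2U\le\frac{\gamma}{10}.$$
By Markov's inequality, with probability at least $4/5$ we have both $A_1\le\Gamma/2$ and $A_2\le\gamma$. Lemma 2(a) completes the proof. □

We turn to FILL. The next lemma holds for every hierarchy. Part (i) is the invariant carried up the tree. Part (ii) is needed only at the root, which is why the number of clusters is doubled only once.

**LEMMA 8.** *Let $\mathcal K$ be a regular clustering of a cell $S$.*

*(i) There is a random index $J\in\{1,\dots,n\}$ with $\mathbb E[J]\le|\mathcal K|$ and $\mathbb E[\mathrm{cost}(F(S,J))]\le\frac32\mathrm{cost}(\mathcal K)$.*

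*(ii) If $S$ is internal and all its children have diameter at most $d$, then $\mathrm{cost}(F(S,2|\mathcal K|))\le\frac32\mathrm{cost}(\mathcal K)+d$.*

**PROOF.** We use induction on the height of $S$. For a leaf, take $J=1$.

Let $S$ be internal, with top clusters $K_1,\dots,K_t$ of diameters $D_1,\dots,D_t$. If $\mathrm{DIA}(K_a\cup K_{a'})\le D_a+D_{a'}$ for some $a\ne a'$, merge these two clusters. The clustering remains regular, and neither its cost nor its size increases. So we may assume that no such pair exists. Put $D=\sum_aD_a$ and $b=|\mathcal K|-t$.

*The guess.* For each pair $a\ne a'$ there are witness points $w_{aa'}\in K_a$ and $w_{a'a}\in K_{a'}$ with $\omega(w_{aa'},w_{a'a})>D_a+D_{a'}$. Let $W_a$ consist of the points $w_{aa'}$ for $a'\neq a$ and one arbitrary point of $K_a$. Then $1\le|W_a|\le q$. Consider the guess formed by $t$, $b$, the $D_a$ and the $W_a$.

Every child contained in $K_a$ belongs to $\mathcal E_a$. If a child belonged to both $\mathcal E_a$ and $\mathcal E_{a'}$, any of its points would be within $D_a$ of $w_{aa'}$ and within $D_{a'}$ of $w_{a'a}$. This contradicts the triangle inequality. So the envelopes are disjoint.

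*The linear program.* Call a child *open* if it lies in no top cluster. For an open child $Y$, apply (i) to the clustering that $\mathcal K$ induces on $Y$, and let $(z_{Y,j})_j$ be the distribution of the resulting index. Set all other variables to zero.

Every free child is open. A child in $\mathcal E_a$ that is not open lies in $K_a$, because the envelopes are disjoint. Hence at least one of any two conflicting children is open. Also, $\sum_{Y,j}j\,z_{Y,j}\le b$ by (i). So this solution is feasible, and its value is at most $\frac32(\mathrm{cost}(\mathcal K)-D)$.

From now on, let $z$ be the optimal solution found by FILL. Let $c_0$ and $c_1$ be the contributions to its value from the free children and from the other children, respectively. Split $\sum_{Y,j}j\,z_{Y,j}$ into $b_0$ and $b_1$ in the same way. Then
$$c_0+c_1\le\tfrac32(\mathrm{cost}(\mathcal K)-D),\qquad t+b_0+b_1\le|\mathcal K| .\tag{4}$$

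*The two completions.* Form a random completion of type $i$ by choosing $j_Y=j$ with probability $z_{Y,j}/x_Y$ for each $Y\in\mathcal J_i$. Its number of clusters is at most $t+\sum_Yj_Y$, which we call its *nominal size*.

For type 1, all points of $\bigcup\mathcal E_a$ are within $D_a$ of any fixed point of $W_a$. So this cluster has diameter at most $2D_a$. For type 2, the children in $\mathcal E_a\setminus\mathcal J_2$ all have $x_Y<1/2$, so no two of them conflict. Their union therefore has diameter at most $D_a$. Moreover, $1/x_Y=1$ for free children, and $1/x_Y\le2$ throughout $\mathcal J_2$. We obtain the following upper bounds.

| Type | Expected cost | Expected nominal size |
|---|---|---|
| 1 | $2D+c_0$ | $t+b_0$ |
| 2 | $D+c_0+2c_1$ | $t+b_0+2b_1$ |

Choose the type by a fair coin, and let $J$ be the number of clusters in the resulting completion. By (4), $\mathbb E[J]\le|\mathcal K|$, and the expected cost is at most
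$$\tfrac32D+c_0+c_1\le\tfrac32\mathrm{cost}(\mathcal K).$$
The entry $F(S,J)$ costs no more than this completion. This proves (i).

For (ii), observe that both types have expected nominal size at most $2|\mathcal K|$. At least one type $i$ has expected cost at most $\frac32\mathrm{cost}(\mathcal K)$. For this type, choose distributions for the indices $j_Y$, $Y\in\mathcal J_i$, so as to minimize the expected cost while keeping the expected nominal size at most $2|\mathcal K|$.

This is a linear program with $|\mathcal J_i|+1$ constraints besides nonnegativity. A basic optimal solution has at most $|\mathcal J_i|+1$ positive variables, and every $Y$ needs at least one. So all the indices but at most one are deterministic. Set the remaining index $j_Y$, if there is one, to 1. This does not increase the expected nominal size. Since $F(Y,1)=\{Y\}$, it increases the expected cost by at most $d$. We now have a single completion with at most $2|\mathcal K|$ clusters and cost at most $\frac32\mathrm{cost}(\mathcal K)+d$. Step 5 of FILL finds one that is at least as cheap. □

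**LEMMA 9.** CORE *always returns at most $2k+2g_0$ clusters. With probability at least $4/5$, their cost is at most $(3/2+20\epsilon)\mathrm{OPT}(I)$.*

**PROOF.** The first claim holds by construction. For the second, assume $\mathrm{OPT}(I)>0$. Consider the iteration in which $U$ and $\Gamma$ are as in Observation 1 and Lemma 2. The children of the root have diameter at most $2\delta_L\le\gamma$. If the event in Lemma 7 occurs, then Lemma 8(ii) gives
$$\mathrm{cost}(F(V,2k+2g_0))\le\tfrac32(\mathrm{OPT}(I)+6\gamma)+\gamma=\tfrac32\mathrm{OPT}(I)+10\gamma .$$
Since $\gamma\le2\epsilon\,\mathrm{OPT}(I)$, the claim follows. □

We can now prove the main result.

**THEOREM 3.** *For every fixed $\epsilon>0$, there is a randomized algorithm for $\mathrm{CMSD}_\Delta$ that always returns at most $2k$ clusters. With probability at least $4/5$, their total diameter is at most $3/2+\epsilon$ times the optimal value with $k$ clusters. The expected running time is $n^{2^{O(1/\epsilon^4)}}$ times a polynomial in the input length.*

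**PROOF.** We show that APPROX has the guarantee $3/2+21\epsilon$. The theorem then follows by rescaling $\epsilon$. Step 1 is exact, so assume $k>4g_0/\epsilon$. The number of clusters in any clustering formed in Step 2 is at most
$$2g_0+\big(2(k-2g_0)+2g_0\big)=2k .$$

We may assume $k\le n$, since otherwise the singletons are optimal. Splitting a singleton off a cluster does not increase the cost, so some optimal solution has exactly $k$ clusters. Its $2g_0$ clusters of smallest diameter cost at most $2g_0\mathrm{OPT}(I)/k\le\epsilon\,\mathrm{OPT}(I)/2$. Each of them lies in a ball, of the form tried in Step 2, whose radius is at most the diameter of the cluster. These balls have total diameter at most $\epsilon\,\mathrm{OPT}(I)$.

For this list of balls, the other optimal clusters give a clustering of $V^-$ with at most $k-2g_0$ clusters and cost at most $\mathrm{OPT}(I)$. By Lemma 9, with probability at least $4/5$ the combined cost is at most $(3/2+21\epsilon)\mathrm{OPT}(I)$.

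Step 1 takes time $n^{O(g_0^2/\epsilon^2)}$. Step 2 builds $n^{O(g_0)}$ hierarchies. Each has $O(\log((g_0+n)/\epsilon))$ levels and at most $n$ cells per level. For each cell, FILL solves $n^{O(q^2)}$ linear programs and knapsack problems of polynomial size. Both $g_0$ and $q$ are $2^{O(1/\epsilon^4)}$, which gives the stated time. □

### 3.3 Additional Observations Concerning the Algorithm

The running time can be made polynomial in the worst case. Stop any run that exceeds ten times the bound on the expected time, and return $\{V\}$. The success probability remains at least $7/10$. Every run respects the limit of $2k$ clusters, so the cheapest of $n$ independent runs meets both bounds with probability at least $1-2^{-n}$. We have not tried to optimize the constants in the exponent.

## 4. Non-Approximability Results

In this section, $\rho\in(1,2)$ is any rational number for which $\text{GAP-VC}(\rho)$ is NP-hard. An instance is denoted by $(H,t)$, and we may assume $t<|H|$. The reductions also rule out randomized algorithms unless $\mathsf{NP}=\mathsf{RP}$, because the size and cost of a clustering can be checked.

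### 4.1 Fewer Than $2k$ Clusters

The first result applies the clique construction of [7, Proposition 2] to the complement of a gap instance of vertex cover.

**PROPOSITION 1.** *Unless $\mathsf P=\mathsf{NP}$, there is no polynomial time $(\alpha,\beta)$-approximation algorithm for $\mathrm{CMSD}_\Delta$ with $\alpha<2$ and $1\le\beta<\rho$.*

**PROOF.** We may assume $\beta(t+1)\le\rho t$, since otherwise $t$ is bounded by a constant and exhaustive search applies. Take the vertices of $H$ as points. Put adjacent vertices at distance 2 and all other pairs at distance 1. Let $k=t+1$.

If $\tau(H)\le t$, use one singleton for each vertex of a smallest cover and one cluster for the rest. This costs at most 1, so the algorithm returns a clustering of cost less than 2.

Conversely, a clustering of cost less than 2 has at most one cluster that is not a singleton, and that cluster is independent in $H$. The singletons therefore form a vertex cover. If there are at most $\beta k$ clusters, then $\tau(H)\le\beta(t+1)\le\rho t$. So the algorithm decides $\text{GAP-VC}(\rho)$. □

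### 4.2 Many Additional Clusters

To obtain hardness when clusters are plentiful, we make each vertex of the cover contribute to the cost. We do this by replacing every vertex with a smaller hard instance.

**PROPOSITION 2.** *Fix $1\le\alpha<2-1/\rho$ and $0<\eta<1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm for $\mathrm{CMSD}_\Delta$ always returns at most $kn^{1-\eta}$ clusters of cost at most $\alpha\,\mathrm{OPT}(I)$.*

**PROOF.** Let $D_j=(2\rho t)^j$, and let $p\ge2$ be an integer to be chosen later. We define spaces $M_j$ of diameter at most $2D_j$.

The space $M_0$ has $p$ points at pairwise distance $2D_0$. For $j\ge1$, the space $M_j$ consists of $p$ *padding points* and one copy of $M_{j-1}$ for each vertex of $H$. Points in different copies are at distance $2D_j$ if the corresponding vertices are adjacent, and at distance $D_j$ otherwise. A padding point is at distance $D_j$ from every other point of $M_j$.

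Each copy has diameter at most $2D_{j-1}<D_j$. A triangle with exactly two points in one copy has two equal sides and a shorter third side. A triangle with no two points in the same copy has all its sides in $\{D_j,2D_j\}$. By induction, $M_j$ is a metric space.

Suppose that $\tau(H)\le t$. Put the padding points and all copies outside a smallest vertex cover into one cluster, which has diameter $D_j$. Cluster the other copies recursively, using one cluster for $M_0$. This gives at most $(|H|+1)^j$ clusters. Their cost is at most $c_j$, where $c_0=2D_0$ and $c_j=D_j+tc_{j-1}$. We have
$$\frac{c_j}{D_j}=1+\frac1{2\rho}\cdot\frac{c_{j-1}}{D_{j-1}} .$$
So $c_j/D_j$ tends to $2\rho/(2\rho-1)$, and $2D_j/c_j$ tends to $2-1/\rho$. Fix $h\geq 1$, depending only on $\alpha$ and $\rho$, such that $\alpha c_h<2D_h$.

Suppose instead that $\tau(H)>\rho t$. We claim that every clustering of $M_j$ with fewer than $p$ clusters costs at least $2D_j$. For $j=0$ this holds because two points share a cluster.

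For $j\ge1$, call a cluster *wide* if its diameter is at least $D_j$. Two padding points share a cluster, so a wide cluster exists. The claim is immediate if there are two wide clusters or if some cluster has diameter $2D_j$. Otherwise there is exactly one wide cluster, and the copies that it meets form an independent set of $H$. Thus it misses more than $\rho t$ copies. Every cluster meeting such a copy lies inside that copy, since it is not wide. By induction, the total cost is at least $D_j+\rho t\cdot2D_{j-1}=2D_j$. This proves the claim.

Finally, take the instance $M_h$ with $k=(|H|+1)^h$ and $p=k^{\lceil2/\eta\rceil}+1$. It has $n\le pk$ points, so the reduction takes polynomial time. Moreover,
$$kn^{1-\eta}\le k^2p^{1-\eta}<p .$$
The algorithm therefore returns a cost of at most $\alpha c_h<2D_h$ when $\tau(H)\le t$, and a cost of at least $2D_h$ when $\tau(H)>\rho t$. □

Proposition 2 covers $\beta k$ clusters for every constant $\beta$, since $\beta\le\sqrt n$ outside instances of bounded size. Using only [14], the two propositions exclude $\alpha<2$ for $\beta<\sqrt2$, and $\alpha<2-1/\sqrt2$ for all $\beta$. Using the full strength of Theorem 2, we may let $\rho$ tend to 2. Theorem 3 and the $(2+\epsilon,1)$-approximation algorithm of [12] then give the following.

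**COROLLARY 1.** *Assume $\mathsf{NP}\ne\mathsf{RP}$, and fix $\beta\ge1$. The infimum of the factors $\alpha$ for which $\mathrm{CMSD}_\Delta$ has a randomized polynomial time $(\alpha,\beta)$-approximation algorithm is $2$ if $\beta<2$, and $3/2$ if $\beta\ge2$.* □

## 5. Concluding Remarks

The tradeoff between total diameter and number of clusters has a single step. With $\beta k$ clusters, the threshold is 2 for every $\beta<2$. It drops to $3/2$ at $\beta=2$ and stays there for every larger constant.

Several questions remain. The exponent in our running time is exponential in $1/\epsilon^4$, and a faster or deterministic algorithm would be of interest. We do not know whether the factor $3/2$ can be attained without the additive $\epsilon$. Finally, our lower bounds use general metrics, and the tradeoff may be different for points in high-dimensional Euclidean space.
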